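# Multi-Product Dynamic Pricing and Learning with Discounting: The Minimax Regret on a Known Product Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with many products needs a long time to learn how its prices interact, so discounting determines how much of this interaction is worth learning. Feng, Dawande, Janakiraman and Qi (2024) [FDJQ] analyze discounted regret for one product and leave dependent demands as an open problem. We study $n$ products with unlimited inventory and one customer per period, who buys at most one product. Demand is unknown, nonparametric and smooth, and revenue satisfies a gradient-dominance condition that is weaker than strong concavity. The seller knows a *network*: bounds on each market share, on the cross-price effects within each pair of products, and on the asymmetry of those effects.

For every such network we give an explicit index $\Phi$ and a policy with discounted regret $\mathcal O(\Phi(H))$, where $H=\sum_{t=1}^T\rho^{t-1}$ for a discount factor $\rho$ and a horizon $T$. The policy needs neither $\rho$ nor $T$. On a fixed price range, we prove a matching lower bound, which holds even for linear demand. The constants do not depend on $n$, the network, $\rho$ or $T$, and there is no logarithmic gap. The network can change the exponent of the regret. If the $i$th market share is proportional to $i^{-2}$ and $n\ge H$, the minimax regret has order $\sqrt H\log H$ for independent products, $H^{2/3}$ under symmetric share-proportional substitution, and $H^{3/4}$ when that substitution may be asymmetric.

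**Keywords:** *dynamic pricing, learning, discounting, product networks, minimax regret*

## 1 Introduction

Consider a retailer whose catalog has a few best sellers and a long tail of slow sellers. To price a slow seller correctly, the retailer must know how many of the customers it loses by raising that price will buy a best seller instead. It can vary the slow seller's price and watch the best seller's sales, but the signal is then buried in noise. If cross-price effects are symmetric, it can instead vary the best seller's price and watch the slow seller's sales. This second experiment is expensive, but it serves every slow seller linked to that best seller at once. A retailer that discounts its revenue may also decide that some links are not worth measuring.

FDJQ show that, for one product, the discounted regret over an infinite horizon has order $\sqrt{1/(1-\rho)}$, up to a logarithm in one of their two models. They name the learning of many substitutable products as a reason to take discounting seriously, and they list dependent demands first among their open directions. In that setting, a square-root bound with an unspecified constant says little. The constant depends on the catalog, and the square-root regime may begin only after the revenue has been discounted away.

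We therefore ask for the regret as a joint function of the discount factor and the entire pattern of dependence. We determine this function up to constant factors.

### 1.1 Summary of Contributions

In Section 2, we describe the seller's prior knowledge by a network and associate an index $\Phi(H)$ with it. The index is the cost of the best assignment of experiment sizes to products and precision targets to estimates. A water-filling procedure on the network computes it within a factor of 4 (Lemma 1).

For prices in $[3/4,5/4]$, we show that every policy has worst-case regret $\Omega(\Phi(H))$ on every network (Theorem 1). For any price range, we give a policy with regret $\mathcal O(\Phi(H))$ under our smoothness and gradient-dominance assumptions (Theorem 2). Both bounds are non-asymptotic. The assumptions cover a class of mixed logit models with arbitrary consideration sets (Proposition 1).

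In Section 3, we evaluate the index. Symmetric links between products of comparable share cost only a constant factor, however many there are (Corollary 1). Links between best sellers and slow sellers can cost much more. We give closed forms for catalogs divided into categories (Corollary 2), and the resulting exponents for power-law shares (Corollary 3).

### 1.2 Technical Highlights

Under symmetry, a product's marginal revenue can be read from its own sales when its price and those of its neighbors move in proportion. The difficulty is that neighborhoods overlap, and different products call for experiments of very different sizes. We resolve this by giving product $j$ the relative price shock $\beta(s_j)$, where $\beta$ is a single Brownian motion. Product $j$ then bears a shock of variance $s_j$. For every $\ell>0$ at once, the variable $\ell\beta(1/\ell)$ has variance $\ell$ and has covariance exactly one with all shocks of variance at least $1/\ell$. One experiment thus serves all products, each at its own precision.

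The lower bound must show that no adaptive policy shares experiments more efficiently. The water-filling procedure produces a flow on the network along with the design. We turn this flow into a family of $2^n$ linear demand models, each sign governing one product's links. The capacity constraints of the flow say that the information gained about all the signs, suitably weighted, is at most a constant times the squared price deviations that pay for it.

### 1.3 Literature Review

FDJQ build on the square-root regret theory of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). The latter paper also treats multi-product linear demand. Mueller et al. (2019) exploit low rank, and Javanmard et al. (2020) exploit a logit model with features.

Closest in subject is Keskin et al. (2021), who study large product networks under several forms of sparsity. Their regret bounds are linear in the number of relevant links or in the number of products. For nonparametric demand, Miao and Wang (2024) obtain $\tilde{\mathcal O}(n^{3.25}\sqrt T)$ regret, and they also handle inventory constraints, which we do not. These papers use different assumptions and noise scalings. We know of no earlier result that gives matching bounds for each individual network and share profile, with or without discounting. Alon et al. (2015) pursue a similar goal for bandits with feedback graphs.

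Several of our tools are classical. Symmetry of cross-price effects is a basic property of quasi-linear utility maximization (McFadden 1981), and its link with proportional price changes underlies the rule of Ramsey (1927). Roth et al. (2017) use the related fact that demand is a gradient to maximize welfare. We estimate gradients by simultaneous perturbation (Spall 1992) and Gaussian integration by parts (Stein 1981). Our procedure is a dual ascent in the style of Jain and Vazirani (2001), and our lower bound uses Assouad's method (Tsybakov 2009).

## 2 Incorporating Dependent Demands in the Model with Discounting

A seller offers products $[n]=\{1,\dots,n\}$. In each period it posts a price vector $p\in\mathcal P=[p_{\min},p_{\max}]^n$, chosen as a possibly randomized function of the history. One customer then buys product $i$ with probability $d_i(p)$, or buys nothing. Let $Y_i$ indicate a sale of product $i$. The function $d$ is unknown and twice continuously differentiable. Write $r(p)=p\cdot d(p)$ and $r^*=\max_{\mathcal P}r$. We also fix an inner box $\mathcal X=[x_{\min},x_{\max}]^n$ with $0<p_{\min}<x_{\min}<x_{\max}<p_{\max}$.

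A **network** is a triple $\mathcal N=(w,u,a)$. Here $w$ is a positive vector with $\sum_iw_i\le1$, and $u,a$ are symmetric nonnegative matrices with

$$u_{ii}=w_i,\qquad \sum_{j\ne i}u_{ij}\le w_i,\qquad a_{ii}=0,\qquad a_{ij}\le u_{ij}.$$

For $B\subseteq[n]$, let $w(B)=\sum_{j\in B}w_j$, $u_i(B)=\sum_{j\in B}u_{ij}$ and $a_i(B)=\sum_{j\in B}a_{ij}$. We use the norms

$$\|h\|^2=\sum_iw_ih_i^2,\qquad \|f\|_*^2=\sum_if_i^2/w_i,\qquad |b|=\sum_j|b_j|.$$

The seller knows $\mathcal N$ and a constant $K\ge1$ for which the following assumptions hold.

**Assumption 1** *For all $p\in\mathcal P$ and all indices:*

*(a) $d_i(p)\le Kw_i$.*

*(b) $|\partial_id_j(p)|\le Ku_{ij}$ and $|\partial_id_j(p)-\partial_jd_i(p)|\le Ka_{ij}$.*

*(c) The numbers $\mu_{ijk}=\sup_{\mathcal P}|\partial_j\partial_kd_i|$ satisfy $\sum_{j,k}\mu_{ijk}\le Kw_i$ and $\sum_{i,j}\mu_{ijk}\le Kw_k$.*

Thus $w$ bounds shares, $u$ bounds cross-price effects, and $a$ bounds their asymmetry. Quasi-linear utility maximization gives $a=0$. Both substitutes and complements are allowed.

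**Assumption 2** *The revenue $r$ has a maximizer $p^*\in\mathcal X$, and for all $x\in\mathcal X$,*

$$r^*-r(x)\le K\max_{x'\in\mathcal X}\big\{\nabla r(x)\cdot(x'-x)-\|x'-x\|^2\big\}.$$

This is the proximal Polyak–Łojasiewicz condition of Karimi et al. (2016). It does not require concavity, but strong concavity implies it. Indeed, suppose that $p^*\in\mathcal X$ and $r(x+h)\le r(x)+\nabla r(x)\cdot h-\nu\|h\|^2$ on $\mathcal X$, with $0<\nu\le1$. The choice $x'=x+\nu(p^*-x)$ then gives the inequality with $K=1/\nu$.

Let $\mathcal C(\mathcal N,K)$ be the class of demand functions that satisfy both assumptions. The next result shows how networks arise from customer choice.

**Proposition 1** *Let a customer's type consist of intercepts $v_i\in[-\infty,\infty)$ and a price sensitivity $\varphi\in[\varphi_1,\varphi_2]\subset(0,\infty)$, drawn from an arbitrary distribution. The customer buys product $i$ with probability*

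$$\pi_i(p)=\frac{e^{v_i-\varphi p_i}}{1+\sum_je^{v_j-\varphi p_j}}.$$

*Fix $p^0\in\mathcal P$. Set $w_i=\mathbb E\pi_i(p^0)$, assumed positive, $u_{ij}=\mathbb E[\pi_i(p^0)\pi_j(p^0)]$ for $i\ne j$, and $a=0$. Suppose that $\varphi_2p_{\max}<2$, that every type buys nothing with probability at least $\pi_{\min}>0$ on $\mathcal P$, and that $r$ has a maximizer in $\mathcal X$. Then $d\in\mathcal C(\mathcal N,K)$, where $K$ depends only on $\varphi_1,\varphi_2,\pi_{\min}$ and the price limits.*

**Regret:** Let $\rho\in[0,1]$ and $T\in\mathbb N\cup\{\infty\}$ be such that the effective horizon $H=\sum_{t=1}^T\rho^{t-1}$ is finite. A policy $\psi$ that posts prices $p_t$ incurs

$$\mathrm{Regret}(d,T,\rho,\psi)=\sum_{t=1}^T\rho^{t-1}\,\mathbb E[r^*-r(p_t)].$$

### 2.1 The Index of a Network

For $s,\ell\in[0,\infty)^n$, let $O_i=\{j:s_j\ell_i<1\}$. For real $H>0$, define

$$\Psi(H)=\inf_{s,\ell}\Big\{H\sum_jw_js_j+\sum_i\Big(\ell_i+\frac{H\,u_i(O_i)^2}{w_i}\Big)\Big\},$$

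$$\Gamma(H)=\sum_i\min_{B\subseteq[n]}\Big\{\sqrt{Hw(B)}+\frac{H\,a_i(B^c)^2}{w_i}\Big\},$$

and let

$$\Phi(H)=\Psi(H)+\Gamma(H).$$

In $\Psi$, the number $s_j$ is the variance of the experiment on price $j$, and $\ell_i$ is the loss that the seller accepts from noise in its estimate for product $i$. The prices in $O_i$ move too little to be useful at that precision, so their links to $i$ remain a source of bias. In $\Gamma$, the set $B$ contains the links of $i$ whose asymmetry is measured directly.

The following procedure produces both our policy and our hard instances.

**Inputs:** A network $\mathcal N$ and a number $H>0$.

- **Links.** A level $\tau$ rises continuously from $0$. Product $j$ is *open* until the level $\lambda_j$ at which its total received load reaches $Hw_j$. Set $\lambda_j=\infty$ if this never happens, and let $O(\tau)=\{j:\lambda_j>\tau\}$.

  Product $i$ is *active* while $H\,u_i(O(\tau))^2>\tau w_i$. While active, it sends load to each open product $j$ at rate $2\tau u_{ij}/u_i(O(\tau))$.

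  Let $L_i$ be the level at which $i$ becomes inactive, let $y_{ij}$ be the total load it sends to $j$, and let $s_j=1/\lambda_j$.

- **Asymmetries.** If $a_i([n])>0$, let $\omega_i>0$ solve $H\omega_i|b_i'|^3=w_i^2$, where $b'_{ij}=\min\{a_{ij},\omega_iw_j\}$. Set
$$M_i=H|b_i'|^2/w_i,\qquad B_i=\{j:a_{ij}>\omega_iw_j\}.$$
Otherwise, set $b_i'=0$, $M_i=0$ and $B_i=\emptyset$.

Since $O(\tau)$ shrinks, an inactive product never becomes active again. The first step therefore has at most $2n$ events, and $0<L_i\le4Hw_i$. The equation for $\omega_i$ has a unique solution, because its left side increases continuously from $0$ to $\infty$.

Write $\Lambda=\sum_iL_i$, $\Lambda'=\sum_iM_i$, and $I(H)=\sum_i\min\{Hw_i,\sqrt{Hw_i}\}$.

**Lemma 1** *For every network and $H>0$:*

*(a) $\Lambda/4\le\Psi(H)\le4\Lambda$ and $\Lambda'/4\le\Gamma(H)\le2\Lambda'$.*

*(b) $\Psi(H)\ge I(H)$.*

*(c) $\sqrt c\,\Phi(H)\le\Phi(cH)\le c\,\Phi(H)$ for all $c\ge1$.*

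### 2.2 Lower Bound on the Regret

**Theorem 1** *Let $\mathcal P=[3/4,5/4]^n$, $\mathcal X=[7/8,9/8]^n$ and $K\ge8$. For every network $\mathcal N$, every $(\rho,T)$ with $H<\infty$, and every policy $\psi$, there is a $d\in\mathcal C(\mathcal N,K)$ with*

$$\mathrm{Regret}(d,T,\rho,\psi)\ge2^{-23}\,\Phi(H).$$

*The function $d$ can be taken linear, with nonnegative cross-price effects.*

### 2.3 A Learning Algorithm with Matching Regret

Let

$$S=K(2+p_{\max}),\qquad \gamma=\frac1{KS},\qquad \delta=\min\Big\{1-\frac{p_{\min}}{x_{\min}},\ \frac{p_{\max}}{x_{\max}}-1\Big\}.$$

Our policy $\hat\psi$ keeps a base price $x\in\mathcal X$ and works in cycles.

**Inputs:** The network $\mathcal N$, the constant $K$, the price limits, and any initial $x\in\mathcal X$.

**Description:** Cycle $k=0,1,\dots$ lasts $m=m_k=\lceil(1+\gamma)^k\rceil$ periods. Run the procedure of Section 2.1 with $H=m$, and set $c_{ij}=\min\{1,L_is_j\}$.

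- **Experimentation.** In each period, independently draw a standard Brownian motion $\beta$ and standard normal variables $\xi_i,\xi_i'$. Only finitely many values of $\beta$ are needed. Let
$$Z_j=\beta(s_j)+\sum_{i:\,j\in B_i}\frac{c_{ij}\xi_i}{\sqrt{M_i}}+\sqrt{\frac{M_j}{mw_j}}\,\xi_j'.$$
Let $\eta_j$ be $Z_j$ clipped to $[-\delta,\delta]$, and post $p_j=x_j(1+\eta_j)$.

- **Estimation.** Put $\zeta_i=L_i\beta(1/L_i)-\sqrt{M_i}\,\xi_i$. Put $\zeta_i'=\sqrt{mw_i/M_i}\,\xi_i'$ if $M_i>0$, and $\zeta_i'=0$ otherwise. Let $\hat g_i$ be the average over the cycle of
$$X_i=Y_i(1+\zeta_i)+\zeta_i'\sum_{j\in B_i}c_{ij}\frac{x_j}{x_i}Y_j .$$

- **Update.** At the end of the cycle, replace $x_i$ by the projection of $x_i+\hat g_i/(2Sw_i)$ onto $[x_{\min},x_{\max}]$.

When $a=0$, only the Brownian terms remain. The experiment is then a sum of independent proportional price changes on the nested sets $\{j:s_j\ge s\}$, and each product is repriced from its own sales alone.

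**Theorem 2** *There is a constant $K_1$, depending only on $K$ and the four price limits, with the following property. For every network $\mathcal N$ and every $d\in\mathcal C(\mathcal N,K)$, the policy $\hat\psi$ satisfies*

$$\mathbb E[r^*-r(p_t)]\le K_1\,\Phi(t)/t\qquad\text{for all }t\ge1 .$$

*Consequently, for every $(\rho,T)$ with $H<\infty$,*

$$\mathrm{Regret}(d,T,\rho,\hat\psi)\le3K_1\Phi(H).$$

On the price range of Theorem 1, and for $K\ge8$, the two theorems give

$$\inf_\psi\ \sup_{d\in\mathcal C(\mathcal N,K)}\mathrm{Regret}(d,T,\rho,\psi)=\Theta\big(\Phi(H)\big),$$

with constants that depend on $K$ alone. This includes $H=T$ when $\rho=1$, and $H=1/(1-\rho)$ when $T=\infty$.

## 3 The Effect of the Network on the Regret

We now evaluate $\Phi$ for several kinds of catalog. The benchmark $I(H)$ is the order of $\Phi(H)$ when there are no links.

**Corollary 1** *Suppose that $a=0$, and that for some $R\ge1$ we have $w_i\le Rw_j$ whenever $u_{ij}>0$. Then*

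$$I(H)\le\Phi(H)\le(2\sqrt R+4)\,I(H).$$

Next, partition the products into categories. Let $u_{ij}=w_iw_j/w(C)$ for distinct $i,j$ in the same category $C$, and $u_{ij}=0$ across categories. Lost sales can then be diverted within a category in proportion to shares. Let $w_{>k}(C)$ be the total share of $C$ after its $k$ largest products are removed.

**Corollary 2** *For this network, the following hold up to universal constant factors.*

*(a) If $a=0$, then*
$$\Phi(H)\asymp\sum_C\min_{0\le k\le|C|}\Big\{\sqrt{kHw(C)}+Hw_{>k}(C)\Big\}.$$

*(b) If $a_{ij}=u_{ij}$ for all $i\ne j$, then*
$$\Phi(H)\asymp\sum_C\sum_{i\in C}\min\Big\{Hw_i,\sqrt{Hw(C)}\Big\}.$$

In part (a), the seller learns to price the $k$ leading products of each category and gives up on the rest. The discount factor determines $k$.

**Corollary 3** *Let $w_i=i^{-\alpha}/\sum_{j\le n}j^{-\alpha}$ with $\alpha>1$, and let $n\ge H\ge2$. Up to constants depending only on $\alpha$, the index is as follows.*

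| Network | $\Phi(H)$ |
|---|---|
| $a=0$, with links only between ranks within a factor of 2 (or no links) | $H^{1/\alpha}$ if $\alpha<2$; $\sqrt H\log H$ if $\alpha=2$; $\sqrt H$ if $\alpha>2$ |
| One category, $a=0$ | $H^{\alpha/(2\alpha-1)}$ |
| One category, $a_{ij}=u_{ij}$ for $i\ne j$ | $H^{(\alpha+1)/(2\alpha)}$ |

For $\alpha>2$, a long tail of independent products leaves the square-root law of FDJQ intact. With share-proportional substitution, the law fails for every $\alpha>1$.

These distinctions disappear if one fixes the catalog and lets $H\to\infty$. Any design with some $u_i(O_i)>0$ has a cost that grows linearly in $H$. Hence, for all sufficiently large $H$,

$$\Psi(H)=\sqrt H\,\inf_{s>0}\Big\{\sum_jw_js_j+\sum_i\max_{j:\,u_{ij}>0}\frac1{s_j}\Big\}.$$

In this limit, only the presence of a link matters. Its strength matters at finite effective horizons, which are the ones a discounting seller faces.

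## 4 Concluding Remarks

We close with three questions that our results leave open.

- Our seller knows the network up to the factor $K$. It would be useful to know what can be gained by learning the network during the selling process.
- The bound $u_{ij}$ applies to both directions of a link. Separate bounds for the two directions may couple the terms $\Psi$ and $\Gamma$.
- We assume unlimited inventory and gradient dominance, and we do not identify the leading constants. With inventory constraints, the resources would create a second network among the products.

## Appendix A Proofs of the Results in Section 2

### A.1 Proof of Lemma 1

**Preliminary Results**

An active product sends load at total rate $2\tau$, and a closed product receives none. Therefore

$$\sum_jy_{ij}=L_i^2,\qquad\sum_iy_{ij}\le Hw_j. \tag{A-1}$$

For $\tau\le\tau'<L_i$, we have $u_i(O(\tau))\ge u_i(O(\tau'))>\sqrt{\tau'w_i/H}$. Letting $\tau'\uparrow L_i$ and integrating the rate gives $y_{ij}\le L_i^2u_{ij}\sqrt{H/(L_iw_i)}$. Thus

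$$b_{ij}:=y_{ij}\sqrt{\frac{w_i}{HL_i^3}}\le u_{ij},\qquad\frac{H|b_i|^2}{w_i}=L_i. \tag{A-2}$$

If $\lambda_j<\infty$, then product $j$ receives exactly $Hw_j$, all of it at levels $\tau\le\lambda_j$. Weighting each unit of load by $1/\tau$ gives $H\sum_jw_js_j\le\sum_i\int_0^{L_i}2\,d\tau$. Also, product $i$ is inactive at level $L_i$. Hence

$$H\sum_jw_js_j\le2\Lambda,\qquad H\,u_i(O(L_i))^2\le L_iw_i. \tag{A-3}$$

If $M_i>0$, the definitions give $\omega_i|b_i'|=w_i/M_i$ and $|b_i'|=\omega_iw(B_i)+a_i(B_i^c)$. Together with $b'_{ij}\le\omega_iw_j$, these yield

$$w(B_i)\le\frac{M_i^2}H,\qquad H\,a_i(B_i^c)^2\le M_iw_i,\qquad M_i\sum_j\frac{b_{ij}'^2}{w_j}\le w_i. \tag{A-4}$$

These inequalities are trivial if $M_i=0$.

**Proof of Lemma 1:** (a) Take $s$ from the procedure and $\ell_i=L_i$. Then $O_i=O(L_i)$, and (A-3) gives $\Psi\le4\Lambda$.

Conversely, take any $(s,\ell)$. By (A-1), the objective is at least

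$$\sum_i\Big[\sum_jy_{ij}s_j+\ell_i+\frac{Hu_i(O_i)^2}{w_i}\Big].$$

If $\sum_{j\in O_i}y_{ij}\ge L_i^2/2$, then $u_i(O_i)\ge|b_i|/2$ by (A-2), so the $i$th bracket is at least $L_i/4$. Otherwise $\ell_i>0$, and the bracket is at least $L_i^2/(2\ell_i)+\ell_i\ge L_i$. Hence $\Psi\ge\Lambda/4$.

The choice $B=B_i$ and (A-4) give $\Gamma\le2\Lambda'$. For the converse, let $M_i>0$. Every set $B$ satisfies $|b_i'|\le\omega_iw(B)+a_i(B^c)$. So either $a_i(B^c)\ge|b_i'|/2$, or $w(B)\ge|b_i'|/(2\omega_i)=M_i^2/(2H)$. In both cases the $i$th objective is at least $M_i/4$.

(b) If $s_i\ell_i<1$, then $i\in O_i$ and $Hu_i(O_i)^2/w_i\ge Hw_i$. Otherwise $Hw_is_i+\ell_i\ge2\sqrt{Hw_i}$. Sum over $i$.

(c) The bijection $(s,\ell)\mapsto(s/\sqrt c,\sqrt c\,\ell)$ preserves the sets $O_i$. When it is applied and $H$ is replaced by $cH$, each term in the objective of $\Psi$ is multiplied by $\sqrt c$ or by $c$. The same holds for the terms of $\Gamma$ with $B$ fixed. ∎

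### A.2 Proof of Theorem 1

**Preliminary Results**

Let $e_i$ denote the unit vectors. Consider matrices $G_1,\dots,G_n$ that are all of one of the following two forms:

- **(S)** $G_i=e_ib_i^\top+b_ie_i^\top$, with $0\le b_{ij}\le u_{ij}$.
- **(A)** $G_i=b_ie_i^\top$, with $0\le b_{ij}\le a_{ij}$.

Let $D=\mathrm{diag}(w)$. Let $\mathcal L$ be the Laplacian of the network, so that $\mathcal L_{ij}=-u_{ij}$ for $i\ne j$ and $\mathcal L\mathbf 1=0$. Put $\kappa=1/32$ and $z=p-\mathbf 1\in[-1/4,1/4]^n$. For $\theta\in\{-1,1\}^n$, define

$$E=\sum_i\theta_iG_i,\qquad A=D+\tfrac14\mathcal L+\kappa E,\qquad d^\theta(p)=\tfrac14(w-Az).$$

**Lemma A.1** *Let $m\in\mathbb N$, $V_i=m|b_i|^2/w_i$ and $V=\sum_iV_i$. Suppose that*

$$\text{(i)}\quad\sum_iV_i\|G_iz\|_*^2\le4\|z\|^2\ \text{ for all }z,\qquad\qquad\text{(ii)}\quad m\sum_i\|G_i^\top\mathbf 1\|_*^2\le8V.$$

*Then each $d^\theta$ belongs to $\mathcal C(\mathcal N,8)$ and has nonnegative cross-price effects. Under any policy, the undiscounted $m$-period regret is at least $2^{-18}V$ for some $\theta$.*

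**Proof of Lemma A.1:** *Step 1: The instances.* We have $|E_{ij}|\le2u_{ij}$, so the $i$th row and the $i$th column of $E$ each have absolute sum at most $4w_i$. It follows that $|(Az)_i|\le w_i/2$. Hence $w_i/8\le d_i^\theta\le3w_i/8$, and the no-purchase probability is at least $1/2$.

The off-diagonal entries of $A$ are nonpositive, and $|A_{ij}|\le2u_{ij}$ for all $i,j$. The matrix $A$ is symmetric under (S), and $|A_{ij}-A_{ji}|\le2\kappa a_{ij}$ under (A). Thus Assumption 1 holds.

Let $N=A+A^\top$ and $f=\kappa E^\top\mathbf 1$. Since $0\preceq\mathcal L\preceq2D$, we have $D\preceq N\preceq4D$. Moreover,

$$\bar g^\theta(z):=4\nabla r=-(f+Nz),$$

which vanishes at $z^*=-N^{-1}f$. We have $N_{ii}-\sum_{j\ne i}|N_{ij}|\ge w_i$ and $|f_i|\le4\kappa w_i$. Inspecting a largest coordinate of $z^*$ gives $\|z^*\|_\infty\le1/8$, so the maximizer lies in $\mathcal X$. Revenue is strongly concave with $\nu=1/8$, and Assumption 2 holds with $K=8$.

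Finally,

$$r^*-r=\tfrac18(z-z^*)^\top N(z-z^*)=\tfrac18(\bar g^{\theta})^\top N^{-1}\bar g^\theta,\qquad \|z^*\|^2\le f^\top N^{-1}f\le\|f\|_*^2 .$$

Therefore

$$r^*-r\ge\tfrac1{32}\|\bar g^\theta(z)\|_*^2,\qquad\|z\|^2\le16(r^*-r)+2\|f\|_*^2. \tag{A-5}$$

*Step 2: Each unresolved sign causes a loss.* Let $\theta^i$ be $\theta$ with its $i$th sign reversed. Then

$$|\bar g_i^\theta(z)-\bar g_i^{\theta^i}(z)|=2\kappa\,\big|(G_i^\top\mathbf 1)_i+((G_i+G_i^\top)z)_i\big|\ge\kappa|b_i| .$$

To see the inequality under (S), note that the first term is $|b_i|+b_{ii}$ and the second has at most half that magnitude. Under (A), the first term is $|b_i|$ and the second has magnitude at most $|b_i|/4$. Consequently, along every price path,

$$\sum_{t\le m}\frac{\bar g_i^\theta(z_t)^2+\bar g_i^{\theta^i}(z_t)^2}{w_i}\ge\frac{\kappa^2V_i}2 .$$

Let $P_\theta$ be the law of the $m$-period history, and let $\epsilon_i(\theta)$ be the total variation distance between $P_\theta$ and $P_{\theta^i}$. Write $\langle\cdot\rangle$ for the average over $\theta$, and let $\bar R$ be the average $m$-period regret. Integrating the last inequality against the common part of $P_\theta$ and $P_{\theta^i}$, and using (A-5), we obtain

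$$\bar R\ge\frac{\kappa^2}{128}\sum_iV_i\big(1-\langle\epsilon_i\rangle\big). \tag{A-6}$$

*Step 3: Resolving the signs also causes a loss.* In one period, the purchase probabilities under $\theta$ and $\theta^i$ differ by $\Delta=\pm\kappa G_iz/2$. The Kullback–Leibler divergence is at most the chi-square divergence, which is at most

$$8\|\Delta\|_*^2+2\Big(\sum_j\Delta_j\Big)^2\le10\|\Delta\|_*^2 .$$

The chain rule and Pinsker's inequality give

$$\epsilon_i(\theta)^2\le\tfrac54\kappa^2\,\mathbb E_\theta\sum_{t\le m}\|G_iz_t\|_*^2 .$$

The signs are uncorrelated under $\langle\cdot\rangle$, so (ii) gives $m\langle\|f\|_*^2\rangle\le8\kappa^2V$. By (i) and (A-5),

$$\sum_iV_i\langle\epsilon_i^2\rangle\le5\kappa^2\big(16\bar R+16\kappa^2V\big).$$

If $\bar R>\kappa^2V$, we are done. Otherwise the right side is at most $160\kappa^4V$. The Cauchy–Schwarz inequality then gives $\sum_iV_i\langle\epsilon_i\rangle\le13\kappa^2V\le V/2$. By (A-6), $\bar R\ge\kappa^2V/256=2^{-18}V$. ∎

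**Proof of Theorem 1:** Let $m=\lceil H/2\rceil\le T$, and run the procedure of Section 2.1 with $m$ in place of $H$.

*Form (S).* Take $b_i$ from (A-2), so that $V_i=L_i$. By the Cauchy–Schwarz inequality and (A-2),

$$\frac{L_i(b_i\cdot z)^2}{w_i}\le\frac{L_i|b_i|}{w_i}\sum_jb_{ij}z_j^2=\frac1m\sum_jy_{ij}z_j^2 .$$

By (A-1), these terms sum over $i$ to at most $\|z\|^2$. Since $y_{ij}\le mw_j$, we also have

$$\|b_i\|_*^2=\frac{w_i}{mL_i^3}\sum_j\frac{y_{ij}^2}{w_j}\le\frac{w_i}{L_i}. \tag{A-7}$$

Condition (i) now follows from $\|G_iz\|_*^2\le2(b_i\cdot z)^2/w_i+2z_i^2\|b_i\|_*^2$.

For condition (ii), we have $G_i^\top\mathbf 1=|b_i|e_i+b_i$, and so

$$m\|G_i^\top\mathbf 1\|_*^2\le2L_i+2m\|b_i\|_*^2 .$$

We bound the last term in two cases.

- If $\lambda_i\le L_i$, then (A-7) gives $m\|b_i\|_*^2\le mw_is_i$.
- If $\lambda_i>L_i$, then $i\in O(L_i)$, and (A-3) gives $mw_i\le L_i$. Since $b_{ij}\le u_{ij}\le w_j$, we get $m\|b_i\|_*^2\le m|b_i|=\sqrt{mw_iL_i}\le L_i$.

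By (A-3), $m\sum_i\|b_i\|_*^2\le3\Lambda$. Thus (ii) holds with $V=\Lambda$.

*Form (A).* Take the vectors $b_i'$, so that $V_i=M_i$. Here $\|G_iz\|_*^2=z_i^2\|b_i'\|_*^2$ and $G_i^\top\mathbf 1=|b_i'|e_i$. Condition (i) follows from (A-4), and (ii) is immediate, with $V=\Lambda'$.

By Lemma 1(a), $\max\{\Lambda,\Lambda'\}\ge\Phi(m)/8$. Lemma A.1 therefore gives an instance whose undiscounted $m$-period regret is at least $2^{-21}\Phi(m)$. For $t\le m$,

$$\rho^{t-1}\ge1-(t-1)(1-\rho)\ge1-H(1-\rho)/2\ge1/2 .$$

Losses in all periods are nonnegative, and $\Phi(m)\ge\Phi(H)/2$ by Lemma 1(c). The theorem follows. ∎

### A.3 Proof of Theorem 2

Here $C$ denotes constants that depend only on $K$ and the price limits.

**Preliminary Results**

We have $\partial_i\partial_kr=\partial_kd_i+\partial_id_k+\sum_jp_j\partial_i\partial_kd_j$. By Assumption 1, the $i$th row of the Hessian of $r$ has absolute sum at most $2Sw_i$. Hence, on $\mathcal P$,

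$$|r(p+h)-r(p)-\nabla r(p)\cdot h|\le S\|h\|^2. \tag{A-8}$$

Fix a cycle of length $m$, and condition on its base price $x$. Let $g=\nabla r(x)$.

**Lemma A.2** *In this cycle,*

$$\mathbb E[r(x)-r(p)]\le\frac{C\,\Phi(m)}m\qquad\text{and}\qquad\sum_i\mathbb E\min\Big\{w_i,\frac{(\hat g_i-g_i)^2}{w_i}\Big\}\le\frac{C\,\Phi(m)}m .$$

**Proof of Lemma A.2:** *Step 1: Cost of the experiment.* Let $\sigma_j^2=\mathrm{Var}\,Z_j$. By (A-3), (A-4) and Lemma 1(a),

$$m\sum_jw_j\sigma_j^2\le m\sum_jw_js_j+\sum_{i:\,M_i>0}\frac{m\,w(B_i)}{M_i}+\Lambda'\le2\Lambda+2\Lambda'\le8\Phi(m). \tag{A-9}$$

Since $\mathbb E\eta_j=0$ and $|\eta_j|\le|Z_j|$, the first claim follows from (A-8).

*Step 2: Mean of the estimate.* The variables $Z,\zeta,\zeta'$ are jointly Gaussian and centered. We have $\mathrm{Cov}(\beta(s_j),L_i\beta(1/L_i))=c_{ij}$, and therefore

$$\mathrm{Cov}(Z_j,\zeta_i)=c_{ij}\mathbb 1\{j\notin B_i\},\qquad\mathrm{Cov}(Z_j,\zeta_i')=\mathbb 1\{j=i\}\quad(\text{if }M_i>0).$$

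Let $\chi_j=\mathbb 1\{|Z_j|<\delta\}$. Each $d_i(p)$ is a Lipschitz function of $Z$, and $\mathbb P(|Z_j|=\delta)=0$. Gaussian integration by parts, $\mathbb E[F(Z)\zeta]=\sum_j\mathrm{Cov}(Z_j,\zeta)\,\mathbb E[\partial_jF(Z)]$, gives

$$\mathbb E\hat g_i=\mathbb Ed_i(p)+\sum_{j\notin B_i}c_{ij}x_j\,\mathbb E[\chi_j\partial_jd_i(p)]+\sum_{j\in B_i}c_{ij}x_j\,\mathbb E[\chi_i\partial_id_j(p)].$$

Let $\tilde g_i$ be this expression with $p$ replaced by $x$ and all indicators $\chi$ replaced by $1$. Since $g_i=d_i(x)+\sum_jx_j\partial_id_j(x)$,

$$g_i-\tilde g_i=\sum_j(1-c_{ij})x_j\partial_id_j(x)+\sum_{j\notin B_i}c_{ij}x_j\big(\partial_id_j(x)-\partial_jd_i(x)\big).$$

Now $c_{ij}\in[0,1]$, and $c_{ij}=1$ for $j\notin O(L_i)$. Assumption 1(b), (A-3) and (A-4) give

$$\frac{(g_i-\tilde g_i)^2}{w_i}\le\frac{C\,[u_i(O(L_i))+a_i(B_i^c)]^2}{w_i}\le\frac{C(L_i+M_i)}m. \tag{A-10}$$

Next, $\mathbb E|\eta_k|\le\sigma_k$ and $\mathbb P(\chi_k=0)\le\sigma_k/\delta$. The mean value theorem yields

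$$|\mathbb E\hat g_i-\tilde g_i|\le C\sum_kQ_{ik}\sigma_k,\qquad Q_{ik}=u_{ik}+\sum_j(\mu_{ijk}+\mu_{jik}).$$

The array $\mu$ is symmetric in its last two indices. By Assumption 1(c), $\sum_kQ_{ik}\le Cw_i$ and $\sum_iQ_{ik}\le Cw_k$. The Cauchy–Schwarz inequality and (A-9) then give

$$\sum_i\frac{(\mathbb E\hat g_i-\tilde g_i)^2}{w_i}\le C\sum_{i,k}Q_{ik}\sigma_k^2\le\frac{C\,\Phi(m)}m. \tag{A-11}$$

*Step 3: Variance of the estimate.* At most one $Y_j$ is nonzero, and $i\notin B_i$. Given the Gaussian variables, $Y_j$ has mean at most $Kw_j$. Also, $\mathrm{Var}\,\zeta_i=L_i+M_i$, and $w(B_i)\mathrm{Var}\,\zeta_i'\le w_iM_i$ by (A-4). Thus $\mathbb EX_i^2\le Cw_i(1+L_i+M_i)$. The periods of the cycle are independent given $x$, so

$$\frac{\mathrm{Var}\,\hat g_i}{w_i}\le\frac{C(1+L_i+M_i)}m. \tag{A-12}$$

For products with $mw_i\le1$, bound the minimum in the lemma by $w_i$. For the others, use (A-10)–(A-12). The total is at most

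$$\frac Cm\Big[\sum_i\min\{mw_i,1\}+\Lambda+\Lambda'+\Phi(m)\Big].$$

By Lemma 1(a) and (b), this is at most $C\Phi(m)/m$. ∎

**Proof of Theorem 2:** *Step 1: One update.* On the interval $[x_{\min}-x_i,\,x_{\max}-x_i]$, define $q_i(h)=g_ih-Sw_ih^2$, and let $h_i^*$ be its maximizer. The step $\hat h_i$ taken by the policy maximizes the same function with $\hat g_i$ in place of $g_i$. By strong concavity,

$$q_i(h_i^*)-q_i(\hat h_i)\le(g_i-\hat g_i)(h_i^*-\hat h_i)-Sw_i(h_i^*-\hat h_i)^2\le\frac{(g_i-\hat g_i)^2}{4Sw_i}.$$

The left side is also at most $Cw_i$, because $|g_i|\le Cw_i$ and the interval is bounded.

Scaling the maximizing step in Assumption 2 by $1/S$ shows that

$$\sum_iq_i(h_i^*)\ge\gamma\,(r^*-r(x)).$$

By (A-8), $r(x+\hat h)\ge r(x)+\sum_iq_i(\hat h_i)$. Let $\Delta_k$ be the expectation of $r^*-r(x)$ in cycle $k$, and let $\varepsilon(t)=\Phi(t)/t$. Lemma A.2 gives

$$\Delta_{k+1}\le(1-\gamma)\Delta_k+C\varepsilon(m_k). \tag{A-13}$$

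*Step 2: Loss in each period.* By Lemma 1(c),

$$\varepsilon(t')\le\varepsilon(t)\le\sqrt{t'/t}\;\varepsilon(t')\qquad\text{for }0<t\le t'. \tag{A-14}$$

Put $t_k=(1+\gamma)^k$. For $j\le k$, we then have $\varepsilon(m_j)\le\varepsilon(t_j)\le(1+\gamma)^{(k-j)/2}\varepsilon(t_k)$. By Lemma 1(b), $\Delta_0\le C\sum_iw_i\le C\varepsilon(1)$. Since $(1-\gamma)\sqrt{1+\gamma}\le1-\gamma/2$, iterating (A-13) gives $\Delta_k\le C\varepsilon(t_k)$.

By Lemma A.2, each period $t$ of cycle $k$ has expected loss at most $C\varepsilon(t_k)$. Such a period satisfies $t\le\sum_{j\le k}m_j\le Ct_k$, so (A-14) gives $\varepsilon(t_k)\le C\varepsilon(t)$. This proves the first claim.

*Step 3: Discounting.* By (A-14),

$$\sum_{t=1}^T\rho^{t-1}\varepsilon(t)\le\varepsilon(H)\sum_{t\le H}\sqrt{H/t}+\varepsilon(H)\sum_{t=1}^T\rho^{t-1}\le3\Phi(H).\qquad∎$$

### A.4 Proof of Proposition 1

The triple $(w,u,0)$ is a network because $\sum_j\pi_j\le1$. Each $\pi_i$ varies over $\mathcal P$ by a factor of at most $R=e^{2\varphi_2(p_{\max}-p_{\min})}$. With $\delta_{ij}$ the Kronecker symbol,

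$$\partial_j\pi_i=-\varphi\pi_i(\delta_{ij}-\pi_j),$$

$$\partial_j\partial_k\pi_i=\varphi^2\big[\pi_i(\delta_{ij}-\pi_j)(\delta_{ik}-\pi_k)-\pi_i\pi_j(\delta_{jk}-\pi_k)\big].$$

Both expressions are symmetric in all their indices. Bound each factor $\pi_l(p)$ by $R\pi_l(p^0)$ and average over types. This gives Assumption 1(a) and (b), and $\sum_{j,k}\mu_{ijk}\le6\varphi_2^2R^3w_i$. The other half of (c) follows by symmetry.

Now fix a type and a direction $h$. Let $J\in\{0,\dots,n\}$ be the customer's choice, where $0$ means no purchase, and set $p_0=h_0=0$. The second derivative of this type's revenue in direction $h$ equals

$$-\varphi\,\mathbb E\big[\big(2-\varphi(p_J-\mathbb Ep_J)\big)(h_J-\mathbb Eh_J)^2\big].$$

By the Cauchy–Schwarz inequality, $\mathrm{Var}(h_J)\ge\pi_{\min}\sum_i\pi_ih_i^2$. Averaging over types,

$$h^\top\nabla^2r\,h\le-\varphi_1(2-\varphi_2p_{\max})\,\pi_{\min}R^{-1}\|h\|^2 .$$

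Thus $r$ is strongly concave, and Assumption 2 follows. ∎

## Appendix B Proofs of the Results in Section 3

**Proof of Corollary 1:** The lower bound is Lemma 1(b). For the upper bound, note that $\Gamma=0$. Take $s_j=(Hw_j)^{-1/2}$ if $Hw_j\ge1/R$, and $s_j=0$ otherwise. Take $\ell_i=\sqrt{RHw_i}$ if $Hw_i\ge1$, and $\ell_i=0$ otherwise.

If $Hw_i\ge1$ and $u_{ij}>0$, then $s_j\ell_i=\sqrt{Rw_i/w_j}\ge1$, so $u_i(O_i)=0$. If $Hw_i<1$, the bias term is at most $4Hw_i$. Each of $H\sum_jw_js_j$ and $\sum_i\ell_i$ is at most $\sqrt R\,I(H)$. ∎

**Proof of Corollary 2:** Both $\Psi$ and $\Gamma$ are additive over categories. It suffices to treat one category, with total share $W$.

(a) Let $F=\min_k\{\sqrt{kHW}+Hw_{>k}\}$, and let $k$ be a minimizer. Give every product the same $s_j=\sqrt{k/(HW)}$. Set $\ell_i=1/s_i$ for the $k$ largest products and $\ell_i=0$ for the others. This gives $\Psi\le4F$.

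Conversely, take any $(s,\ell)$ and let $\bar s=\sum_jw_js_j/W$. If $\ell_i\bar s\le1/2$, Markov's inequality gives $w(O_i)\ge W/2$. Then $u_i(O_i)\ge w_i/2$, and the bias term of $i$ is at least $Hw_i/4$. Let $k$ be the number of products with $\ell_i\bar s>1/2$. The objective is at least

$$HW\bar s+\frac k{2\bar s}+\frac{Hw_{>k}}4\ge\frac F4,$$

where the middle term is omitted if $k=0$.

(b) Let $F'=\sum_i\min\{Hw_i,\sqrt{HW}\}$. Taking $B$ to be empty or the whole category gives $\Gamma\le F'$. Taking $k=\#\{i:Hw_i>\sqrt{HW}\}$ gives $F\le F'$. Hence $\Phi\le5F'$.

For the converse, let $w_i\le W/2$. Every set $B$ has either $w(B)\ge W/4$ or $a_i(B^c)\ge w_i/4$. So the $i$th term of $\Gamma$ is at least $\min\{Hw_i,\sqrt{HW}\}/16$. At most one product has $w_i>W/2$. Its term in $F'$ is at most $\sqrt2\,I(H)\le\sqrt2\,\Psi$. Thus $F'\le16\,\Phi$. ∎

**Proof of Corollary 3:** We have $w_i\asymp i^{-\alpha}$ and $\sum_iw_i=1$.

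For the first row, apply Corollary 1 with $R=2^\alpha$, and split the sum $I(H)$ at $i=H^{1/\alpha}$.

For the second row, apply Corollary 2(a) and let $k^*=H^{1/(2\alpha-1)}\le n$. At $k=\lceil k^*\rceil$, both terms are $\mathcal O(H^{\alpha/(2\alpha-1)})$. If $k\ge k^*/2$, the first term is at least of that order. If $k<k^*/2$, then $w_{>k}\ge\sum_{k<i\le k^*}w_i$, which is at least of order $(k^*)^{1-\alpha}$. The second term is then at least of order $H^{\alpha/(2\alpha-1)}$.

For the third row, apply Corollary 2(b) and split the sum at $i=H^{1/(2\alpha)}$. ∎
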